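# SUPNs Beyond Polynomial Projection: Sharp Parameter Counts for Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shallow universal polynomial network (SUPN) is a linear combination of tanh-activated polynomials. Morrow et al. proved that a SUPN with $|\Lambda|+1$ parameters comes within a factor $1+\delta$ of the best approximation from a polynomial space of dimension $|\Lambda|$, and they left open whether SUPNs provably do better on nonsmooth targets. We show that they do in every input dimension $D\ge2$. For total-degree and tensor-product spaces, $O(|\Lambda|/\log|\Lambda|)$ parameters give the same guarantee. This holds at every degree when the polynomial errors satisfy a doubling condition, and at infinitely many degrees for every target that is not $C^\infty$. We also determine the exact convergence rate on Besov balls of smoothness $s$. With $P$ parameters and polynomially bounded outer weights, the worst-case $W^{k,p}$ error has order $(P\log P)^{-(s-k)/D}$. The networks use only additive pre-activations of degree $O(\log P)$.

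## 1 Introduction

A surrogate for an expensive input–output map should reach a given accuracy with few parameters, and polynomials are the usual benchmark. For functions of $D$ variables with $s$ bounded derivatives, $P$ polynomial coefficients give a uniform error of order $P^{-s/D}$. No linear method does better, nor does any method whose parameters depend continuously on the target (DeVore et al., 1989).

Several shallow nonlinear methods attain the same rate. They include networks with a smooth activation (Mhaskar, 1996) and sums of Gaussians, which do so on larger Besov classes (Kyriazis and Petrushev, 2002; Hangelbroek and Ron, 2010). Deep ReLU networks can converge faster. A logarithmic gain appears in Yarotsky (2017), and growing depth doubles the exponent (see Siegel, 2023). At a sufficiently large fixed depth, the sharp rate on Hölder balls is $(P\log P)^{-s/D}$, by Shen et al. (2022) for $s\le1$ and Nagler (2026) for all $s$. These constructions rely on composing hidden layers.

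Morrow et al. (2025) introduced SUPNs, which have one hidden layer and a learnable polynomial inside each activation. Their main result (Theorem 3.3 and Corollary 3.1 there) matches the best error from a polynomial space $\mathbb P_\Lambda$, up to a factor $1+\delta$, with $|\Lambda|+1$ parameters. Its proof uses one neuron in the nearly linear range of tanh. Their experiments show advantages over projection on some nonsmooth targets, which, as they note, their theory does not explain. The later quasi-local bounds of Morrow et al. (2026) are again expressed through best polynomial errors, now those of individual B-splines.

We prove three results for $D\ge2$.

1. The count $|\Lambda|+1$ can be reduced to $O(|\Lambda|/\log|\Lambda|)$ for the spaces and targets described in the abstract (Theorem 3.4 and Corollary 3.1).
2. Suppose that $f$ is not $C^\infty$ and that its best degree-$n$ polynomial error decays like some negative power of $n$, or faster. At equal parameter counts, the ratio of the best SUPN error to the best polynomial error then has lower limit zero (Corollary 3.1).
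3. On Besov balls, SUPNs converge in $W^{k,p}$ at the rate $(P\log P)^{-(s-k)/D}$. This is optimal over all lower sets and all inner weights, provided the outer weights grow at most polynomially (Theorem 3.3).

The construction groups the points of a grid into combinatorial rectangles. This way of saving a logarithm is due to Lupanov (1956). We use it in the greedy form of Chung et al. (1983), with the counting argument of Kővári et al. (1954), and Sakurai (1993) used a related device for threshold networks. The allocation of bits across scales follows Birman and Solomjak (1967) and Siegel (2023). The lower bound is a standard entropy comparison; compare Maiorov and Meir (2000) for sigmoid networks.

The obstacle specific to SUPNs is that no earlier layer can tell a neuron which grid cell contains the input, so each neuron pays for its own localization. We identify rectangles of about $\log^2P$ points that a polynomial with $O(\log P)$ coefficients can localize, and we show that every dense set contains one.

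Section 2 fixes notation and recalls classical estimates. Section 3 contains the results, and Section 4 discusses their limits. The appendix gives the multiscale part of the proof.

## 2 Function approximation

Throughout, $D\ge2$, $\Omega=[-1,1]^D$, $k\in\mathbb N_0$ and $1\le p\le\infty$. Sobolev norms are $\|f\|_{W^{k,p}_\mu}=\max_{|\beta|\le k}\|\partial^\beta f\|_{L^p_\mu}$, with Lebesgue measure when $\mu$ is omitted. The constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed parameters of a statement. Unless indicated, they do not depend on the target, the degree or the network size.

### 2.1 Ansatzes

**Polynomials.** For a lower (downward-closed) set $\Lambda\subset\mathbb N_0^D$, let $\mathbb P_\Lambda$ be the span of the tensor Chebyshev polynomials $T_m$ with $m\in\Lambda$. Put $\Lambda_0=\emptyset$, and fix nested lower sets with
$$\{m:m_1+\dots+m_D\le n\}\subset\Lambda_n\subset\{0,\dots,n\}^D,\qquad n\ge1 .$$
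Thus $|\Lambda_n|\asymp n^D$. Let $\mu$ be a probability measure on $\Omega$ whose density has a positive lower bound, such as the uniform or the Chebyshev measure. Then
$$\|v\|_{W^{k,1}(\Omega)}\lesssim\|v\|_{W^{k,p}_\mu}\le\|v\|_{W^{k,\infty}(\Omega)}.\tag{2.1}$$
We write $\epsilon_n(f)=\min_{q\in\mathbb P_{\Lambda_n}}\|f-q\|_{W^{k,p}_\mu}$ and let $q_n$ be a minimizer, so that $q_0=0$.

**SUPNs.** A SUPN of width $N$ on a lower set $\Lambda$ is a function
$$g(x)=\sum_{i=1}^Nc_i\tanh\Big(\sum_{m\in\Lambda}a_{i,m}T_m(x)\Big).$$
It has $P=N(|\Lambda|+1)$ parameters, including those that vanish. We call the $c_i$ its *outer weights*.

A polynomial is *additive* if it is a sum of univariate polynomials in the individual coordinates. The additive polynomials of degree at most $M$ form the space $\mathbb P_\Lambda$ of a lower set with $DM+1$ elements. SUPNs on this set are closed under coordinatewise affine changes of variable. They are also closed under addition, which adds their widths.

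**Definition 2.1.** For real $n\ge2$ and $A\ge0$, let $\mathcal S_C(n,A)$ be the set of SUPNs with additive pre-activations such that
$$M\le C\log n,\qquad N\le Cn^D/\log^2n,\qquad \max_i|c_i|\le n^CA .$$
These networks have $P\lesssim n^D/\log n$ parameters.

### 2.2 Classical estimates

**Theorem 2.1** (Hille et al., 1937; Ditzian and Totik, 1987, Ch. 8). *If $v$ is a univariate polynomial of degree at most $\nu$ and $j\in\mathbb N$, then, in the norm of $L^1[-1,1]$,*
$$\|v'\|\le C\nu^2\|v\|,\qquad\|(1-x^2)^{j/2}v^{(j)}\|\le C_j\nu^j\|v\|.$$

**Theorem 2.2** (Haussler, 1995). *For any probability measure and $0<\varepsilon\le1$, a class of $[0,1]$-valued functions of pseudo-dimension at most $d$ can be covered by $e(d+1)(2e/\varepsilon)^d$ balls of radius $\varepsilon$ in $L^1$.*

We also use standard facts about Besov spaces (Triebel, 1983). Fix real Schwartz functions $\varphi$ and $\psi$ such that $\hat\varphi=1$ on $[-1,1]^D$, $\operatorname{supp}\hat\varphi\subset[-2,2]^D$, $\hat\psi=1$ on $[-2,2]^D$ and $\operatorname{supp}\hat\psi\subset(-\pi,\pi)^D$. Put $\varphi_j=2^{jD}\varphi(2^j\cdot)$ for $j\ge0$, and $\varphi_{-1}=0$. For $F\in L^1(\mathbb R^D)$ supported in $[-2,2]^D$, define
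$$F_j=F*(\varphi_j-\varphi_{j-1}),\qquad\|F\|_{s,\tau}=\|F\|_{L^1}+\sup_{j\ge0}2^{js}\|F_j\|_{L^\tau}.$$
Let $\mathcal B^s_\tau$ consist of the restrictions to $\Omega$ of those $F$ with $\|F\|_{s,\tau}\le1$. We assume the compact embedding condition
$$0<\tau\le\infty,\qquad s-k>D(1/\tau-1/p)_+ .\tag{2.2}$$
Up to constants, $\mathcal B^s_\tau$ is then the unit ball of $B^s_{\tau,\infty}(\Omega)$. It contains multiples of the corresponding Sobolev and Hölder balls. In particular, $\|F\|_{s,1}\lesssim\|F\|_{W^{s,1}(\mathbb R^D)}$ for integer $s$.

Poisson summation and the Plancherel–Pólya inequality give, for $\tau<\infty$,
$$F_j(x)=\sum_{a\in\mathbb Z^D}F_j(2^{-j}a)\,\psi(2^jx-a),\qquad\sum_a|F_j(2^{-j}a)|^\tau\lesssim2^{jD}\|F_j\|_{L^\tau}^\tau.\tag{2.3}$$
The decay of $\varphi$ gives, for every $r>0$,
$$|F_j(x)|\le C_r(2^j|x|)^{-r}\|F\|_{L^1},\qquad|x|_\infty\ge3.\tag{2.4}$$
Finally, suppose that $|\partial^\beta\zeta(t)|\le\varepsilon(1+|t|)^{-D-1}$ for $|\beta|\le k$. Interpolating between $p=1$ and $p=\infty$ gives
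$$\Big\|\sum_ab_a\zeta(2^j\cdot-a)\Big\|_{W^{k,p}(\mathbb R^D)}\lesssim\varepsilon\,2^{j(k-D/p)}\|b\|_{\ell^p}.\tag{2.5}$$

## 3 Approximation by SUPNs

### 3.1 Sums of Gaussians

For an integer $n\ge2$, let $Z_n=\mathbb Z\cap[-n,n]$. For a finite set $E$ in $\mathbb R$ or $\mathbb R^D$, let $G_E(t)=\sum_{a\in E}e^{-|t-a|^2}$. We first approximate $G_E$ by exponentials of polynomials. Each exponential will later become one tanh neuron.

**Definition 3.1.** A nonempty set $A\subset Z_n$ is *regular* if $|A|\le\log n$ and there is $L\ge\max\{n^{1/4},\operatorname{diam}A\}$ such that
$$\prod_{b\in A\setminus\{a\}}\frac{|a-b|}{L}\ge n^{-1/16}\qquad\text{for all }a\in A.\tag{3.1}$$

Every factor in (3.1) is at most one, so distinct points of $A$ are at least $n^{3/16}$ apart.

**Lemma 3.1** (Many Gaussians from one exponential). *Let $\Gamma>0$, and let $n$ be sufficiently large. For every regular $A\subset Z_n$, there is a polynomial $u_A\ge0$ of degree $O(\log n)$ with $\|e^{-u_A}-G_A\|_{W^{k,\infty}(\mathbb R)}\le n^{-\Gamma}$.*

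*Proof.* Let $\ell_a$, $a\in A$, be the Lagrange basis for the nodes $A$, so that $\sum_a\ell_a=1$. Fix an integer $J$ with $2J/9>\Gamma+4$, and define
$$H(y)=\frac{\int_0^yv^{2J}(1-v)^{2J}\,dv}{\int_0^1v^{2J}(1-v)^{2J}\,dv},\qquad u_A(t)=\sum_{a\in A}(t-a)^2H(\ell_a(t))^2 .$$
The polynomial $H$ is increasing on $\mathbb R$, and $\deg u_A\lesssim|A|$. Fix $t\in\mathbb R$ and put $d=\operatorname{dist}(t,A)$.

Suppose first that $d=|t-a|\le n^{1/16}$ for some $a\in A$. If $z\in\mathbb C$ and $|z-t|\le1$, then $|z-a|\le R:=2n^{1/16}$. For $b\in A\setminus\{a\}$, condition (3.1) gives
$$|\ell_b(z)|\le n^{1/16}\,\frac RL\Big(1+\frac RL\Big)^{|A|}\lesssim n^{-1/8}.$$
For large $n$, both $|\ell_b(z)|$ and $|1-\ell_a(z)|$ are therefore at most $n^{-1/9}$. Since $H$ and $1-H$ vanish to order $2J+1$ at $0$ and $1$ respectively,
$$|u_A(z)-(z-a)^2|\lesssim n^{3-2J/9}\le n^{-\Gamma-1}.$$
On this disc $|e^{-(z-a)^2}|\le e$. By Cauchy's estimates, the derivatives of $e^{-u_A}-e^{-(\cdot-a)^2}$ at $t$ through order $k$ are $O(n^{-\Gamma-1})$. The other Gaussians in $G_A$ are centered at distance at least $n^{1/16}$ from $t$, so their sum obeys the same bound.

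Suppose now that $d>n^{1/16}$. Some $\ell_a(t)$ is at least $1/|A|$, and $H(1/|A|)\gtrsim(\log n)^{-2J-1}$. For large $n$, it follows that
$$u_A(t)\ge d^2H(1/|A|)^2\ge d .$$
If $|z-t|\le1$, then $|z-b|\le4d^{16}$ for every $b\in A$. As the nodes are distinct integers, $|u_A(z)|\le d^{C\log n}\le e^{C'\log^2d}$. Cauchy's estimates and the chain rule bound the derivatives of $e^{-u_A}$ at $t$ through order $k$ by $e^{C''\log^2d-d}\lesssim n^{-\Gamma-1}$. The derivatives of $G_A$ at $t$ are also $O(n^{-\Gamma-1})$. ∎

Next, we find products of regular sets inside an arbitrary dense set. The *density* of $E\subset Z_n^D$ is $|E|/(2n+1)^D$.

**Lemma 3.2** (Regular rectangles). *Let $n$ be sufficiently large, and let $E\subset Z_n^D$ have density $\varrho\ge n^{-1/20}$. Then $E$ contains a set $A\times B\times\{a_3\}\times\dots\times\{a_D\}$, where $A$ and $B$ are regular, $|A|\gtrsim\log n$ and $|B|\gtrsim\log n/\log(e/\varrho)$.*

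*Proof.* By passing to a slice, we may assume that $D=2$ and that the density is at least $\varrho$. We use twice the inequality
$$(i-1)!\,(m-i)!\ge2^{1-m}(m-1)!\ge e^{-m}(m/2)^{m-1},\qquad1\le i\le m.\tag{3.2}$$

*Choice of $B$.* Put
$$m=\Big\lfloor\frac{\log n}{16\log(10e/\varrho)}\Big\rfloor,\qquad K=\lceil4m/\varrho\rceil,\qquad\Delta=\lceil n^{1/4}\rceil .$$
For large $n$, we have $m\ge1$, $K\le5m/\varrho$ and $\Delta K\le n$. Cut $Z_n$ into blocks of $\Delta K$ consecutive integers, the last possibly shorter, and cut each block into residue classes modulo $\Delta$. This gives at most $2(2n+1)/K$ progressions, each with at most $K$ terms. One of them, $\Pi$, satisfies $|E\cap(Z_n\times\Pi)|\ge\varrho K(2n+1)/2$.

The rows $\{a\}\times\Pi$ with fewer than $m$ points of $E$ account for at most $\varrho K(2n+1)/4$ points. Hence at least $\varrho n/2$ rows have $m$ or more points. The number of $m$-element subsets of $\Pi$ is at most $(eK/m)^m\le n^{1/16}$. So there are $B\subset\Pi$ and $S\subset Z_n$ with
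$$|B|=m,\qquad S\times B\subset E,\qquad|S|\ge\tfrac12\varrho n^{15/16}\ge2n^{3/4}.$$
Take $L=\Delta K$. At the $i$th point of $B$, the product in (3.1) is at least $(i-1)!\,(m-i)!/K^{m-1}$. By (3.2), this is at least $(\varrho/(10e))^m\ge n^{-1/16}$. Thus $B$ is regular.

*Choice of $A$.* Among nonempty intervals of integers $I\subset Z_n$, choose one that maximizes $|S\cap I|/|I|^{1/2}$. Put $L=|I|$ and $V=|S\cap I|$. Comparison with $Z_n$ gives $L\ge V\ge n^{1/4}$.

Now let $m=\lfloor(\log n)/80\rfloor$ and $h=\lfloor V/m\rfloor\ge V/(2m)$. For $1\le i\le m$, let $t_i$ be the $(ih)$th smallest element of $S\cap I$. For $i<j$, the interval $[t_i,t_j)$ contains $(j-i)h$ points of $S$. The maximality of $I$ therefore gives
$$\frac{t_j-t_i}{L}\ge\Big(\frac{(j-i)h}{V}\Big)^2\ge\Big(\frac{j-i}{2m}\Big)^2 .$$
By (3.2), each product in (3.1) for $A=\{t_1,\dots,t_m\}$ is at least $(4e)^{-2m}\ge n^{-1/16}$. Thus $A\subset S$ is regular. ∎

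**Theorem 3.1** (Compression of Gaussian sums). *Let $\Gamma>0$ and $n\ge2$, and let $E\subset Z_n^D$ have density $\varrho>0$. There are additive polynomials $u_1,\dots,u_N\ge0$ of degree $O(\log n)$ such that $\|e^{-u_i}\|_{W^{k,\infty}(\mathbb R^D)}\lesssim1$ and*
$$N\lesssim|E|\,\frac{\log^2(e/\varrho)}{\log^2n},\qquad\Big\|G_E-\sum_{i=1}^Ne^{-u_i}\Big\|_{W^{k,\infty}(\mathbb R^D)}\le n^{-\Gamma}.$$

*Proof.* For bounded $n$, use the polynomials $|t-a|^2$ with $a\in E$. For large $n$, partition $E$ greedily. Remove a rectangle from Lemma 3.2 whenever the remaining density $\varrho'$ is at least $n^{-1/20}$, and otherwise remove one point. In either case, the piece has at least $c\log^2n/\log^2(e/\varrho')$ points. The pieces removed while $2^{-j-1}\varrho<\varrho'\le2^{-j}\varrho$ contain at most $2^{-j}|E|$ points in total. So the number of pieces satisfies
$$N\lesssim\sum_{j\ge0}2^{-j}|E|\,\frac{\log^2(2^{j+1}e/\varrho)}{\log^2n}\lesssim|E|\,\frac{\log^2(e/\varrho)}{\log^2n}.$$

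To a single point $a$, assign $|t-a|^2$. To a rectangle, assign $u_A(t_1)+u_B(t_2)+\sum_{l\ge3}(t_l-a_l)^2$, using Lemma 3.1 with exponent $\Gamma+D+1$. The Gaussian sum over a rectangle factors across the coordinates, and $\|G_A\|_{W^{k,\infty}}\lesssim1$ for every $A\subset\mathbb Z$. Each piece thus has norm $O(1)$ and error $O(n^{-\Gamma-D-1})$. There are at most $(2n+1)^D$ pieces, which gives the total error. ∎

### 3.2 Convergence rates

We apply Theorem 3.1 to the sets on which a given binary digit of the samples in (2.3) is nonzero. This gives the following estimate, which is proved in Appendix A.

**Theorem 3.2** (Direct estimate). *Assume (2.2). There is $C$ with the following property. For every real $n\ge2$ and every $F$ supported in $[-2,2]^D$ with $\|F\|_{s,\tau}<\infty$, some $g\in\mathcal S_C(n,\|F\|_{s,\tau})$ satisfies*
$$\sup_{z\in\mathbb R^D}\|F-g\|_{W^{k,p}(z+\Omega)}\le Cn^{-(s-k)}\|F\|_{s,\tau}.$$

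Let $\Sigma(P,b)$ be the set of all SUPNs with at most $P$ parameters and outer weights bounded by $P^b$. The lower set and the inner weights are unrestricted.

**Theorem 3.3** (Sharp rate). *Assume (2.2). For every sufficiently large fixed $b$, as $P\to\infty$,*
$$\sup_{f\in\mathcal B^s_\tau}\ \inf_{g\in\Sigma(P,b)}\|f-g\|_{W^{k,p}(\Omega)}\asymp(P\log P)^{-(s-k)/D}.$$

*Proof.* The upper bound is Theorem 3.2 with $n=c(P\log P)^{1/D}$ and $c$ small.

For the lower bound, note that a lower set with at most $P$ elements lies in $\{0,\dots,P-1\}^D$. There are thus at most $P(P^D+1)^P$ choices of $(N,\Lambda)$. Since tanh is increasing, the class $\{\tanh u:u\in\mathbb P_\Lambda\}$ has pseudo-dimension at most $|\Lambda|$. Use Theorem 2.2 to cover this class in $L^1(\Omega)$ to accuracy $c\varepsilon P^{-b-1}$, and round the outer weights to accuracy $c\varepsilon/P$. For $0<\varepsilon\le1$, the $L^1$ covering number $\mathcal N(\varepsilon)$ of $\Sigma(P,b)$ then satisfies
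$$\log\mathcal N(\varepsilon)\lesssim P\log(P/\varepsilon).\tag{3.3}$$

Fix a nonzero $\phi\in C_c^\infty((0,1)^D)$. For signs $\xi_a=\pm1$ indexed by $a\in\{0,\dots,n-1\}^D$, put
$$f_\xi(x)=c_0n^{-s}\sum_a\xi_a\phi(nx-a).$$
For an integer $r\ge s$, we have $\|(f_\xi)_j\|_{L^\infty}\lesssim c_0n^{-s}\min\{1,(n2^{-j})^r\}\le c_02^{-js}$. Together with (2.4), this shows that $f_\xi\in\mathcal B^s_\tau$ for small $c_0$. Define the seminorm
$$[v]=\sum_a\Big|\int\partial_1^kv(x)\,(\partial_1^k\phi)(nx-a)\,dx\Big| .$$
Then $[v]\lesssim\|v\|_{W^{k,p}(\Omega)}$, and integration by parts gives $[v]\lesssim n^k\|v\|_{L^1(\Omega)}$.

By the Gilbert–Varshamov bound, there are at least $\exp(n^D/8)$ sign vectors that differ pairwise in at least $n^D/4$ places. Any two of them satisfy $[f_\xi-f_{\xi'}]\gtrsim n^{k-s}$. Suppose that each $f_\xi$ has an approximant $g_\xi\in\Sigma(P,b)$ with error at most $c_1n^{k-s}$, where $c_1$ is small. Then $[g_\xi-g_{\xi'}]\gtrsim n^{k-s}$, and so $\|g_\xi-g_{\xi'}\|_{L^1}\gtrsim n^{-s}$. By (3.3), $n^D\lesssim P\log(Pn)$. This is false for $n=\lceil K(P\log P)^{1/D}\rceil$ when $K$ is a large constant. ∎

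### 3.3 Polynomial approximation bounds

We now compare SUPNs with polynomials on an individual target. The first step reproduces a polynomial with fewer parameters than it has coefficients. Polynomials can oscillate faster near $\partial\Omega$, so we localize before applying Theorem 3.2.

**Lemma 3.3** (Compression of polynomials). *For every $r>0$, there is $C$ with the following property. If $q$ has degree at most $\nu\in\mathbb N$ in each variable and $n\ge\max\{2,\nu\}$, then some $g\in\mathcal S_C(n,\|q\|_{W^{k,1}(\Omega)})$ satisfies*
$$\|q-g\|_{W^{k,\infty}(\Omega)}\le C(\nu/n)^r\|q\|_{W^{k,1}(\Omega)}.$$

*Proof.* We may assume that $\|q\|_{W^{k,1}(\Omega)}=1$ and that $r$ is an integer with $r\ge2D(2k+3D)$.

*Dilation.* Put $\lambda=1+\nu^{-2}$ and $\tilde q(x)=q(\lambda x)$. For a univariate $v$ of degree at most $\nu$, Taylor's formula and Theorem 2.1 give $\|v(\cdot\pm\nu^{-2})\|_{L^1[-1,1]}\le e^C\|v\|_{L^1[-1,1]}$. Applying this in each variable to each derivative of $q$ yields $\|\tilde q\|_{W^{k,1}(\Omega)}\lesssim1$. It suffices to approximate $\tilde q$ on $\lambda^{-1}\Omega$. In the variables $\theta_l=\arccos x_l$, this set has distance at least $c/\nu$ from the boundary of $(0,\pi)^D$.

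*Localization.* Take a Whitney partition of unity $\{\chi_Q\}$ on $(0,\pi)^D$ (Stein, 1970, Ch. VI). It has the following properties.

- Each cube $Q$ has a dyadic side length $\rho\le1$, and $O(\rho^{1-D})$ cubes have side $\rho$.
- The support of $\chi_Q$ has diameter $O(\rho)$, and its points have distance comparable to $\rho$ from the boundary.
- The derivatives satisfy $|\partial^\alpha\chi_Q|\le C_\alpha\rho^{-|\alpha|}$.

Keep only those $\chi_Q$ whose support meets the image of $\lambda^{-1}\Omega$. These have $\rho\gtrsim1/\nu$.

Fix such a $Q$ and a point $\theta^Q$ in the support of $\chi_Q$. On this support, $\sin\theta_l\asymp\sin\theta_l^Q\gtrsim\rho$. Introduce coordinates $y$ by
$$x_l=\cos\theta_l^Q+h_ly_l,\qquad h_l=C_0\rho\sin\theta_l^Q,$$
where $C_0$ is large enough that the support lies in $\{|y|_\infty\le1\}$. Then $\rho^2\lesssim h_l\lesssim1$. The $j$th derivative of $\arccos x$ is $O((1-x^2)^{1/2-j})$ for $j\ge1$, so on the support
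$$|\partial_{y_l}^j\theta_l|\lesssim\rho^j(\sin\theta_l^Q)^{1-j}\lesssim\rho .$$
The $y$-derivatives of $\chi_Q$ through order $k+r$ are therefore $O(1)$.

Let $F_Q$ be $\chi_Q\tilde q$, regarded as a function of $y$ and extended by zero. On its support, $h_l\lesssim\rho\sqrt{1-x_l^2}$. For $|\alpha|\le r$ and $|\beta|\le k$, applying Theorem 2.1 in each variable gives
$$\int_{\operatorname{supp}\chi_Q}|\partial_y^{\alpha+\beta}\tilde q|\,dy\lesssim\rho^{|\alpha|-2D}\int_\Omega\prod_l(1-x_l^2)^{\alpha_l/2}\,|\partial_x^{\alpha+\beta}\tilde q|\,dx\lesssim\rho^{-2D}(\rho\nu)^{|\alpha|}.$$
Since $\rho\nu\gtrsim1$, the product rule gives $\|F_Q\|_{W^{k+r,1}(\mathbb R^D)}\lesssim\rho^{-2D}(\rho\nu)^r$.

*Assembly.* Apply Theorem 3.2 to $F_Q$ with $(s,\tau,p)=(k+r,1,\infty)$ and with $n$ replaced by
$$n_Q=\max\{2,\ n\rho^{1-1/(2D)}\}.$$
As $1/n\lesssim\rho\le1$, we have $n_Q\le n$, $n_Q\asymp n\rho^{1-1/(2D)}$ and $\log n_Q\asymp\log n$. Returning to the variables $x$ costs a factor $O(\rho^{-2k})$. The error in $W^{k,\infty}(\mathbb R^D)$ is then at most a constant times
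$$\rho^{-2k-2D}(\rho\nu/n_Q)^r\lesssim\rho^{r/(2D)-2k-2D}(\nu/n)^r\le\rho^D(\nu/n)^r .$$
Add the networks over all retained cubes. The total error is $O((\nu/n)^r)$, and the total width is at most a constant times
$$\sum_{\rho\le1\text{ dyadic}}\rho^{1-D}\,\frac{n^D\rho^{D-1/2}}{\log^2n}\lesssim\frac{n^D}{\log^2n}.$$
The degrees are $O(\log n)$, and the outer weights are at most $n^C$. ∎

For $r>0$, define the regularized best error
$$\epsilon_n^*(f)=\max_{0\le\nu\le n}\Big(\frac{\nu+1}{n+1}\Big)^r\epsilon_\nu(f).$$
The next theorem holds for every target, and its corollary replaces $\epsilon_n^*$ by $\epsilon_n$.

**Theorem 3.4** (Polynomial accuracy with fewer parameters). *For all $r,\delta>0$, there is $C=C(D,k,\mu,r,\delta)$ with the following property. For every $f\in W^{k,p}_\mu(\Omega)$ and every integer $n\ge2$, there is a SUPN $g\in\mathcal S_C(n,\|f\|_{W^{k,p}_\mu})$ with*
$$P\le C\,\frac{|\Lambda_n|}{\log|\Lambda_n|},\qquad\|g-q_n\|_{W^{k,\infty}(\Omega)}\le\delta\,\epsilon_n^*(f).$$
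*Consequently, $\|f-g\|_{W^{k,p}_\mu}\le\epsilon_n(f)+\delta\,\epsilon_n^*(f)$.*

*Proof.* Put $\nu_j=\lfloor n2^{-j}\rfloor$. For $0\le j\le\log_2n$, let $v_j=q_{\nu_j}-q_{\nu_{j+1}}$, so that $q_n=\sum_jv_j$. Since $\nu_j+1\ge2^{-j}(n+1)$, inequality (2.1) gives
$$\|v_j\|_{W^{k,1}(\Omega)}\lesssim\epsilon_{\nu_{j+1}}(f)\lesssim2^{jr}\epsilon_n^*(f).$$
Let $K\ge2$. Apply Lemma 3.3 to $v_j$ with exponent $2r+2$ and with $n$ replaced by $n_j=Kn2^{-j/2}$. The error is at most $C_1K^{-2}2^{-j}\epsilon_n^*(f)$, where $C_1$ does not depend on $K$.

Choose $K$ with $2C_1K^{-2}\le\delta$, and let $g$ be the sum of these networks. Since $\sqrt n\le n_j\le Kn$, its width is at most a constant times $\sum_jn_j^D/\log^2n\lesssim(Kn)^D/\log^2n$. Its degree is $O(\log(Kn))$, and its outer weights are at most $(Kn)^C\|f\|_{W^{k,p}_\mu}$. The parameter count follows from $|\Lambda_n|\asymp n^D$, and the last assertion follows from (2.1). ∎

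Let $\mathcal E_P(f)$ be the infimum of $\|f-g\|_{W^{k,p}_\mu}$ over SUPNs $g$ with at most $P$ parameters. Call $f$ *nonsmooth* if it does not agree almost everywhere with a $C^\infty$ function on the closed cube $\Omega$.

**Corollary 3.1.** *Let $f\in W^{k,p}_\mu(\Omega)$ and $\delta,\sigma>0$. The constants below may depend on $f$.*

*(a) If $f$ is nonsmooth, then for infinitely many $n$ there is a SUPN $g$ with*
$$P\le C\,\frac{|\Lambda_n|}{\log|\Lambda_n|},\qquad\|f-g\|_{W^{k,p}_\mu}\le(1+\delta)\,\epsilon_n(f).$$
*If $0<\epsilon_n(f)\le K\epsilon_{2n}(f)$ for some $K$ and all $n\ge1$, the same conclusion holds for every $n\ge2$.*

*(b) If $f$ is nonsmooth and $\epsilon_n(f)=o(n^{-\sigma})$, then for infinitely many $n$,*
$$\mathcal E_{|\Lambda_n|}(f)\le C(\log n)^{-\sigma/D}\,\epsilon_n(f).$$

*(c) If $\epsilon_n(f)=O(n^{-\sigma})$, then $\mathcal E_P(f)=O((P\log P)^{-\sigma/D})$.*

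*Proof.* (a) Suppose that $\epsilon_n=O(n^{-r})$ for every $r$. By (2.1) and Theorem 2.1, the series $\sum_j(q_{2^{j+1}}-q_{2^j})$ converges in $W^{m,1}(\Omega)$ for every $m$. Sobolev embedding then makes $f$ smooth.

For nonsmooth $f$, we can therefore fix $r$ such that $(n+1)^r\epsilon_n$ is unbounded. Call $n$ a *record* if this sequence is no larger at any earlier index. There are infinitely many records, and each satisfies $\epsilon_n^*=\epsilon_n$. Apply Theorem 3.4 at these degrees. Under the doubling condition, any $r>\log_2K$ gives $\epsilon_n^*\le C_f\epsilon_n$ for all $n$, and we apply the theorem with $\delta/C_f$.

(b) Take $r$ as in the first part of (a), so that necessarily $r>\sigma$. Given a large $n_0$, choose among the records $n\ge n_0$ one that maximizes $(n+1)^\sigma\epsilon_n$. This is possible because that sequence is positive and tends to zero. For any $n'\ge n$, the maximum defining $\epsilon_{n'}^*$ is attained at a record $\nu\in[n,n']$. Hence
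$$\epsilon_{n'}^*\le\Big(\frac{\nu+1}{n'+1}\Big)^\sigma\epsilon_\nu\le\Big(\frac{n+1}{n'+1}\Big)^\sigma\epsilon_n .$$
Apply Theorem 3.4 with $\delta=1$ at degree $n'=\lfloor cn(\log n)^{1/D}\rfloor$. For small $c$ and large $n_0$, we have $n'\ge n$, the network has at most $|\Lambda_n|$ parameters, and its error is at most $2\epsilon_{n'}^*$.

(c) With $r=\sigma$, we have $\epsilon_n^*=O(n^{-\sigma})$. Take $n=\lfloor c(P\log P)^{1/D}\rfloor$ in Theorem 3.4. ∎

**Remark 3.1** (Optimality of the count). Take $k=0$, the uniform measure and $r=s$. Jackson's theorem gives $\epsilon_n^*(f)\lesssim n^{-s}$ on $\mathcal B^s_\infty$. By Theorem 3.3, the count in Theorem 3.4 therefore cannot be lowered to $o(|\Lambda_n|/\log|\Lambda_n|)$, uniformly in $f$, by any SUPNs with polynomially bounded outer weights.

## 4 Conclusion and future work

In two or more dimensions, SUPNs reproduce polynomial accuracy on nonsmooth targets with a logarithmic factor fewer parameters. On Besov balls, this gives their exact convergence rate under polynomial bounds on the outer weights. These are best-approximation results. The parameters depend discontinuously on the target, the inner weights can be large, and we do not claim that training finds them.

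The theorem of Morrow et al. (2025) also covers $D=1$, arbitrary measures and sparse index sets such as hyperbolic crosses. We have not improved its parameter count in those cases. It also remains open whether superpolynomial outer weights can improve the rate in Theorem 3.3.

## References

- M. Birman and M. Solomjak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73.
- F. Chung, P. Erdős and J. Spencer (1983). On the decomposition of graphs into complete bipartite subgraphs. In *Studies in Pure Mathematics*, Birkhäuser.
- R. DeVore, R. Howard and C. Micchelli (1989). Optimal nonlinear approximation. *Manuscripta Math.* 63.
- Z. Ditzian and V. Totik (1987). *Moduli of Smoothness*. Springer.
- T. Hangelbroek and A. Ron (2010). Nonlinear approximation using Gaussian kernels. *J. Funct. Anal.* 259.
- D. Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69.
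- E. Hille, G. Szegő and J. Tamarkin (1937). On some generalizations of a theorem of A. Markoff. *Duke Math. J.* 3.
- T. Kővári, V. Sós and P. Turán (1954). On a problem of K. Zarankiewicz. *Colloq. Math.* 3.
- G. Kyriazis and P. Petrushev (2002). New bases for Triebel–Lizorkin and Besov spaces. *Trans. Amer. Math. Soc.* 354.
- O. Lupanov (1956). On rectifier and contact-rectifier circuits. *Dokl. Akad. Nauk SSSR* 111.
- V. Maiorov and R. Meir (2000). On the near optimality of the stochastic approximation of smooth functions by neural networks. *Adv. Comput. Math.* 13.
- H. Mhaskar (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Comput.* 8.
- Z. Morrow, M. Penwarden, B. Chen, A. Javeed, A. Narayan and J. Jakeman (2025). SUPN: Shallow universal polynomial networks for efficient function approximation. arXiv:2511.21414.
- Z. Morrow, Y. Fu, P. Roy and M. Penwarden (2026). Expressive shallow networks for physics-informed learning: Why curvature-aware optimization and FP64 are not enough. arXiv:2611.28393.
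- T. Nagler (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.
- A. Sakurai (1993). Tighter bounds of the VC-dimension of three-layer networks. *Proc. World Congress on Neural Networks*.
- Z. Shen, H. Yang and S. Zhang (2022). Optimal approximation rate of ReLU networks in terms of width and depth. *J. Math. Pures Appl.* 157.
- J. Siegel (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *J. Mach. Learn. Res.* 24.
- E. Stein (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.
- H. Triebel (1983). *Theory of Function Spaces*. Birkhäuser.
- D. Yarotsky (2017). Error bounds for approximations with deep ReLU networks. *Neural Netw.* 94.

## Appendix A: Proof of the direct estimate

We first expand the kernel $\psi$ in translates of $G(t)=e^{-|t|^2}$, by a deconvolution argument of the kind used by Hangelbroek and Ron (2010).

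**Lemma A.1.** *For every $K\ge1$, there is a sum $\psi_K=\sum_lw_lG(\cdot-z_l)$ with at most $3^DK$ terms and $\sum_l|w_l|\lesssim1$ such that, for every $r>0$ and $|\beta|\le k$,*
$$|\partial^\beta(\psi-\psi_K)(t)|\le C_rK^{-r}(1+|t|)^{-D-1}.$$

*Proof.* Define the real Schwartz function $\omega$ by $\hat\omega=\hat\psi/\hat G$, and put $h=K^{-1/(2D)}$. By Poisson summation, the Fourier transform of $h^D\sum_{l\in\mathbb Z^D}\omega(hl)G(\cdot-hl)$ is
$$\hat\psi+\hat G\sum_{m\ne0}\hat\omega(\cdot+2\pi m/h).$$
The translates of $\hat\omega$ in this sum have disjoint supports contained in $\{|\xi|_\infty\ge\pi/h\}$. By the decay of $\hat G$, each Schwartz seminorm of the second term is $O(h^r)$ for every $r$.

Let $\psi_K$ consist of the terms with $|l|_\infty\le h^{-2}$. We have $|\partial^\beta G(t-hl)|\lesssim(1+|hl|)^{D+1}(1+|t|)^{-D-1}$. By the decay of $\omega$, the omitted terms contribute $O(h^r)(1+|t|)^{-D-1}$ for every $r$. ∎

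*Proof of Theorem 3.2.* We may assume that $\tau<p$. Otherwise, replace $\tau$ by some $\tau'<p$ that still satisfies (2.2). Hölder's inequality on $[-3,3]^D$ and (2.4) show that $\|F\|_{s,\tau'}\lesssim\|F\|_{s,\tau}$. We may also assume that $\|F\|_{s,\tau}=1$ and $n=2^J$ with $J\in\mathbb N$.

Put $\sigma=s-k$ and $\vartheta=1-\tau/p\in(0,1]$. By (2.2), we can choose $\kappa$ and $\kappa'$ with
$$D/\tau<\kappa<\sigma/\vartheta<\kappa' .$$
Let $b_{j,a}=2^{js}F_j(2^{-j}a)$. By (2.3),
$$F=\sum_{j\ge0}2^{-js}\sum_ab_{j,a}\,\psi(2^j\cdot-a),\qquad\sum_a|b_{j,a}|^\tau\lesssim2^{jD}.\tag{A.1}$$
The series converges in $W^{k,p}(\mathbb R^D)$ by (2.5) and (2.2). We modify it in five steps. Each step has error $O(n^{-\sigma})$ in $W^{k,p}(\mathbb R^D)$ or in $W^{k,\infty}(\mathbb R^D)$, and either norm controls the one in the theorem.

*Step 1: Discard distant samples.* Keep only the indices $a\in Z_{R_j}^D$, where
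$$R_j=3\cdot2^{\max\{j,\lceil(j+J)/2\rceil\}} .$$
By (2.4) and (2.5), the error at level $j$ is at most $C_r2^{jk}\sum_{|a|_\infty>R_j}|a|^{-r}\lesssim R_j^{k+D-r}$. Since $R_j\ge2^{(j+J)/2}$, these errors sum to $O(n^{-\sigma})$ when $r$ is large.

*Step 2: Discard small binary digits.* Put $i_j=\lceil\kappa(j-J)\rceil$ for $j>J$, and $i_j=\lceil\kappa'(j-J)\rceil$ for $j\le J$. By the choice of $\kappa$ and $\kappa'$, there is $\gamma>0$ with
$$2^{-j\sigma+i_j\vartheta}\lesssim n^{-\sigma}2^{-\gamma|j-J|}.\tag{A.2}$$
In the binary expansion of $|b_{j,a}|$, keep the digits of weight $2^i$ with $i\ge i_j$. The remainder is at most $\min\{|b_{j,a}|,2^{i_j}\}$, so its $\ell^p$ norm over $a$ is $O(2^{jD/p+i_j\vartheta})$ by (A.1). By (2.5) and (A.2), the total error is $O(n^{-\sigma})$.

Let $E_{j,i}^\pm\subset Z_{R_j}^D$ be the set of $a$ for which $\pm b_{j,a}>0$ and the digit of weight $2^i$ equals one. What remains is
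$$\sum_{j\ge0}\ \sum_{i\ge i_j}\ \sum_\pm\ \pm2^{i-js}\sum_{a\in E_{j,i}^\pm}\psi(2^j\cdot-a).\tag{A.3}$$
By (A.1), $|E_{j,i}^\pm|\lesssim2^{jD-i\tau}$. Write $d=|j-J|+i-i_j$. After decreasing $\gamma$ if necessary, we claim that
$$|E_{j,i}^\pm|\lesssim n^D2^{-\gamma d}.\tag{A.4}$$
For $j>J$, this follows from $\kappa\tau>D$. For $j\le J$, we have the two bounds
$$|E_{j,i}^\pm|\lesssim R_j^D\lesssim n^D2^{-D(J-j)/2},\qquad|E_{j,i}^\pm|\lesssim n^D2^{(\kappa'\tau-D)(J-j)-\tau(i-i_j)}.$$
Their geometric mean, with a small weight on the second, gives (A.4).

At most $2d+1$ pairs $(j,i)$ have a given value of $d$. By (A.4), a nonempty set has $d\lesssim\log n$. So (A.3) involves $O(\log^2n)$ nonempty sets, and each satisfies $2^j,2^{|i|}\le n^C$ and $\log R_j\asymp\log n$.

*Step 3: Pass to Gaussians.* In the terms of (A.3) with index $(j,i)$, replace $\psi$ by $\psi_K$ with $K=2^{\gamma d/4}$. By Lemma A.1, (2.5) and (A.2), the error for each set is at most a constant times
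$$K^{-r}\,2^{i-js}\,2^{j(k-D/p)}\,2^{(jD-i\tau)/p}=K^{-r}2^{-j\sigma+i\vartheta}\lesssim n^{-\sigma}2^{d-\gamma rd/4}.$$
For $r=8/\gamma$, these errors sum to $O(n^{-\sigma})$. The contribution of $E=E_{j,i}^\pm$ is now
$$\pm2^{i-js}\sum_lw_l\,G_E(2^jx-z_l).$$

*Step 4: Compress the Gaussian sums.* Apply Theorem 3.1 to each nonempty $E\subset Z_{R_j}^D$. Since $R_j\ge\sqrt n$, the total error is at most $n^{C-\Gamma/2}$, where $C$ does not depend on $\Gamma$. A large $\Gamma$ makes this at most $n^{-\sigma}$.

To count the exponentials, let $\varrho$ be the density of $E$, and note that $R_j\lesssim n2^d$. For a small $\eta>0$, (A.4) gives
$$|E|\log^2(e/\varrho)\lesssim|E|^{1-\eta}R_j^{D\eta}\lesssim n^D2^{-\gamma d/2}.$$
Each set is used with $O(2^{\gamma d/4})$ translations $z_l$. The total number of exponentials is therefore at most a constant times
$$\sum_{d\ge0}(2d+1)\,2^{-\gamma d/4}\,\frac{n^D}{\log^2n}\lesssim\frac{n^D}{\log^2n}.$$
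Each has the form $v=e^{-u}$, where $u\ge0$ is an additive polynomial of degree $O(\log n)$. Both its coefficient and $\|v\|_{W^{k,\infty}(\mathbb R^D)}$ are at most $n^C$.

*Step 5: Pass to tanh.* For $S\ge1$,
$$\frac S2\Big(1-\tanh\frac{u+\log S}{2}\Big)=v-\frac{v^2}{S+v}.$$
The function $y\mapsto y^2/(S+y)$ and its derivatives through order $k$ are $O(1/S)$ on $[0,1]$. By the chain rule, the last term has norm at most $n^C/S$ in $W^{k,\infty}(\mathbb R^D)$.

Take $S$ to be a sufficiently large fixed power of $n$, and replace every $v$ by the left-hand side. The total error is at most $n^{-\sigma}$. Collect the constant terms into one further neuron whose pre-activation equals $1$. For a suitable $C$, the resulting SUPN belongs to $\mathcal S_C(n,1)$. ∎
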